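\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\LE}{\mathcal{L}_{\mathrm{EnKF}}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\op}{{\mathrm{op}}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Tr}{Tr}

\title{Sharp Long-Time Error Bounds for\\ Auto-differentiable Ensemble Kalman Filters}
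\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A state-space model can be fitted to data by differentiating the log-likelihood estimate of an ensemble Kalman filter (EnKF). In linear-Gaussian models, Chen, Sanz-Alonso and Willett proved that the resulting gradient converges at rate $N^{-1/2}$ in the ensemble size $N$, with an unspecified constant that depends on the dimension and on the number $T$ of observations. This paper determines that dependence. For detectable and stabilizable models, including unstable and partially observed ones, the $L^p$ error of the gradient is at most of order $r\sqrt{T/N}+r^2T/N$ for every $T$, once $N$ exceeds a constant multiple of an effective dimension $r$. The constants do not depend on the state and observation dimensions, and the same bound holds for derivatives of every order. Lower bounds show that the rate is optimal in $T$, $N$ and $r$ simultaneously, and that the required ensemble size has the optimal order. As a consequence, $N\gg\sqrt T$ particles suffice for the learned parameter to be asymptotically equivalent to the maximum likelihood estimator, and in general fewer do not.
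\end{abstract}

\section{Introduction}
Forecast models used in data assimilation usually contain parameters that have to be estimated from the observations. The likelihood of those parameters is a by-product of filtering, and in high dimension filtering is most often done with the ensemble Kalman filter (EnKF) \cite{evensen}. The auto-differentiable EnKF (AD-EnKF) of Chen, Sanz-Alonso and Willett \cite{csw} runs an EnKF with $N$ particles on observations $y_{1:T}$, forms an estimate $\LE(\theta)$ of the log-likelihood $\Lc(\theta)$, and follows the gradient $\nabla_\theta\LE$ obtained by differentiating through the particles. The method is intended for long records and for ensembles smaller than the state dimension. This paper gives error bounds in that regime.

The main theorem of \cite{csw} (Theorem 3.2 in the first arXiv version) states that, in a linear-Gaussian model with fixed data,
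\begin{equation}\label{eq:old}
\big(\E|\nabla_\theta\LE-\nabla_\theta\Lc|^p\big)^{1/p}\le cN^{-1/2}.
\end{equation}
The constant comes from an induction over the $T$ time steps, and its growth with $T$ and with the dimension is not controlled. We show that the error in each component of the gradient is at most of order
\begin{equation}\label{eq:new}
r\sqrt{T/N}+r^2T/N,\qquad\text{provided that } N\ge cr,
\end{equation}
where $r$ measures the total variance of the initial condition and of the model noise. In particular, the error per observation is small uniformly in $T$, and it has order $1/N$, rather than $N^{-1/2}$, when $T\ge N$.

The main difficulty is that differentiating the EnKF produces a product of random Jacobians of the whole particle system. Perturbing the particles changes the gain, which in turn moves the particles, so these Jacobians are not the closed-loop matrices of the filter. Their moments must be controlled at all times, including during rare excursions in which the ensemble is very spread out. We do so with a Lyapunov function built from the determinant of the regularized ensemble covariance. The bound \eqref{eq:new} then follows from an exact decomposition of $\LE-\Lc$ into a martingale and a quadratic remainder.

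\subsection{Contributions}
\begin{itemize}
\item We prove \eqref{eq:new} for the log-likelihood and all its derivatives under detectability and stabilizability (Theorem \ref{thm:main}). The dynamics may be unstable, the model noise may be degenerate, and $N$ may be far smaller than the state and observation dimensions. No inflation or resampling is used.
\item We prove a matching lower bound for all $T$, $r$ and $N\ge cr$. We also show that the gradient error can grow exponentially in $T$ when $N$ is a small multiple of $r$ (Theorem \ref{thm:lower}).
\item We show that the learned parameter is within $O((NT)^{-1/2}+N^{-1})$ of a nondegenerate maximum likelihood estimator, and that the term $N^{-1}$ cannot be removed (Corollary \ref{cor:learn}).
\end{itemize}

\subsection{Related Work}
Convergence of the EnKF on a fixed time interval is proved in \cite{legland}, on which \eqref{eq:old} builds. Bounds in terms of an effective dimension are given in \cite{as} for one update, and in \cite{abs} for an EnKF with an added resampling step. Time-uniform bounds for the perturbed-observation filter were obtained by Del Moral and Horton \cite{dh} in dimension one. Del Moral, Nasri and R\'emillard \cite{dnr} proved time-uniform bounds for the multivariate covariance and gain, with nondegenerate model noise and $N$ larger than the state dimension. Cheng, Sanz-Alonso and Waniorek \cite{cheng} proved time-uniform bounds with an effective dimension for square-root filters without model noise, in which only the initial ensemble is sampled. These papers do not consider likelihoods or parameter derivatives.

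The closest result on likelihoods is due to Crisan, Del Moral, Jasra and Ruzayqat \cite[Proposition 3.1]{crisan}. They obtain the order $\sqrt{T/N}+T/N$ for the \emph{value} of the log-likelihood estimate of the continuous-time ensemble Kalman--Bucy filter. They assume that the drift has negative definite symmetric part and that $H^\top R^{-1}H$ is a positive multiple of the identity. The dimension is not tracked, and parameters are learned by finite differences. The EnKF likelihood in high dimension is also discussed in \cite{ksw}. For particle filters, a time-uniform approximation of the filter derivative is analyzed in \cite{dds} under mixing conditions, and estimators that maximize a particle likelihood are studied in \cite{or}. The AD-EnKF methodology has been developed further in \cite{adrian,ramassamy}, but we are not aware of any bound on its gradient error beyond \eqref{eq:old}.

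Our proofs use several existing ideas. Viewing the ensemble covariance as a Riccati recursion with noncentral Wishart noise follows \cite{dh,dnr}. The Riccati estimates are quantitative versions of classical ones \cite{am,datko}. Combining a local contraction with a drift condition is the mechanism of the weak Harris theorem \cite{hms}, and telescoping determinants are familiar from least squares theory \cite{lw}. The backward variables in our error decomposition are those of the Kalman smoother formula for the score \cite{ks}.

\subsection*{Outline}
Section \ref{sec:form} introduces the model and the assumptions. Section \ref{sec:main} states the upper and lower bounds, and Section \ref{sec:learn} applies them to parameter learning. Section \ref{sec:concl} lists open problems. All proofs are in the appendices.

\subsection*{Notation}
We write $|\cdot|$ for the Euclidean and Frobenius norms, $|\cdot|_\op$ for the operator norm, and $\|\xi\|_p:=(\E|\xi|^p)^{1/p}$. The Loewner order is $\preceq$, and $[U,G]$ is the matrix with column blocks $U$ and $G$. The symbol $\partial$ denotes the derivative with respect to $\theta\in\R^{d_\theta}$ along an arbitrary fixed unit vector. Mixed derivatives are recovered from the operators $\partial^k$ by polarization.

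\section{Problem Formulation}\label{sec:form}
Section \ref{ssec:setting} describes the class of models. Section \ref{ssec:kf} recalls the exact log-likelihood and defines the quantity through which the data enter our bounds.

\subsection{Setting and Assumptions}\label{ssec:setting}
The model has states in $\R^{d_x}$ and observations in $\R^{d_y}$:
\begin{alignat}{3}
&\text{(transition)}\qquad&x_t&=A_\theta x_{t-1}+S_\theta\xi_t,\qquad&&\xi_t\sim\Nc(0,I),\\
&\text{(observation)}\qquad&y_t&=Hx_t+\eta_t,&&\eta_t\sim\Nc(0,R),\\
&\text{(initialization)}\qquad&x_0&\sim\Nc(\mu_0,P_0).
\end{alignat}
All sources of noise are independent, and $R\succ0$. We omit the subscript $\theta$ and set $Q:=SS^\top$. Replacing $(y_t,H)$ by $(R^{-1/2}y_t,R^{-1/2}H)$ shifts $\Lc$ and $\LE$ by the same constant, so from now on $R=I$.

\begin{assumption}\label{ass}
The map $\theta\mapsto(A,S)$ is of class $C^k$ for an integer $k\ge0$. At the parameter under consideration, the following hold with constants $\Lambda\ge1$, $r\ge1$ and $\rho\in(0,1)$.
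\begin{enumerate}
\item[(i)] For $0\le j\le k$ and every direction of differentiation,
\[
|H|_\op,\ |P_0|_\op,\ |\partial^jA|_\op,\ |\partial^jS|_\op\le\Lambda,\qquad \Tr P_0,\ |\partial^jS|^2\le\Lambda r.
\]
\item[(ii)] There are matrices $L,F$ with $|L|_\op,|F|_\op\le\Lambda$ such that
\[
|(A-LH)^n|_\op\le\Lambda\rho^n,\qquad|(A-SF)^n|_\op\le\Lambda\rho^n,\qquad n\ge0.
\]
\end{enumerate}
\end{assumption}

Condition (ii) holds for some $\Lambda,\rho$ exactly when $(A,H)$ is detectable and $(A,S)$ is stabilizable. We call $r$ the \emph{effective dimension}. After replacing $\Lambda$ by $\Lambda^2$ one can always take $r=d_x$, and $r$ can be much smaller when the singular values of $P_0$ and $\partial^jS$ decay.

\subsection{Kalman Filtering and Data Log-likelihood}\label{ssec:kf}
For $C\succeq0$ define
\begin{equation}
\begin{gathered}
\Sigma(C):=I+HCH^\top,\qquad K(C):=CH^\top\Sigma(C)^{-1},\qquad \Omega(C):=H^\top\Sigma(C)^{-1}H,\\
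B(C):=A(I-K(C)H),\qquad G(C):=[AK(C),S],\\
\Phi(C):=B(C)CB(C)^\top+G(C)G(C)^\top.
\end{gathered}
\end{equation}
The Kalman forecast moments start from $\mu_1=A\mu_0$ and $P_1=AP_0A^\top+Q$, and satisfy
\[
\mu_{t+1}=A\mu_t+AK(P_t)e_t,\qquad P_{t+1}=\Phi(P_t),\qquad e_t:=y_t-H\mu_t,\qquad t\ge1.
\]
With $h_t(m,C):=\log\Nc(y_t;Hm,\Sigma(C))$, the log-likelihood is $\Lc=\sum_{t=1}^Th_t(\mu_t,P_t)$.

The data may be deterministic or random, and need not come from the model. Given $p\ge2$, let $D_t$ be the smallest number in $[1,\infty]$ such that
\begin{equation}\label{eq:D}
\|U\partial^je_t\|_{4p}\le D_t\big(|U|^2+r|U|_\op^2\big)^{1/2}
\end{equation}
for all deterministic matrices $U$, all $0\le j\le k$ and all directions. Set $D:=(T^{-1}\sum_{t=1}^TD_t^4)^{1/4}$.

For deterministic data $D_t$ is finite, and is at most the largest of $1$ and the numbers $|\partial^je_t|/\sqrt r$. Under Assumption \ref{ass}, $D$ is bounded independently of $T$, $r$, $d_x$ and $d_y$ if $|\mu_0|=O(\sqrt r)$ and each $y_t$ is Gaussian with $|\E y_t|=O(\sqrt r)$ and $|\mathrm{Cov}(y_t)|_\op=O(1)$; see Remark \ref{rem:D}. This includes bounded deterministic data and the output of stable linear-Gaussian models. If the data grow with $t$, then $D$ may grow as well.

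\section{Ensemble Kalman Filter Estimation of the Log-likelihood and its Derivatives}\label{sec:main}
We recall the estimator in Section \ref{ssec:enkf}, state the main theorem in Section \ref{ssec:upper}, and show that it is sharp in Section \ref{ssec:lower}.

\subsection{Ensemble Kalman Filters}\label{ssec:enkf}
We study the same algorithm as \cite{csw}. Draw $x_0^1,\dots,x_0^N$ independently from $\Nc(\mu_0,P_0)$ and iterate
\begin{alignat}{2}
&\text{(forecast step)}\qquad&\widehat x_t^{\,n}&=Ax_{t-1}^n+S\xi_t^n,\\
&\text{(analysis step)}\qquad&x_t^n&=\widehat x_t^{\,n}+K(C_t)(y_t+\gamma_t^n-H\widehat x_t^{\,n}),
\end{alignat}
where $m_t:=\frac1N\sum_n\widehat x_t^{\,n}$ and $C_t:=\frac1{N-1}\sum_n(\widehat x_t^{\,n}-m_t)(\widehat x_t^{\,n}-m_t)^\top$. The vectors $\xi_t^n,\gamma_t^n$ are standard Gaussian. All these draws are independent of each other and of the data, and are held fixed when differentiating in $\theta$. The estimate and its error are
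\[
\LE:=\sum_{t=1}^Th_t(m_t,C_t),\qquad\Ec:=\LE-\Lc.
\]

\subsection{Large Sample Convergence: Long Horizons and High Dimensions}\label{ssec:upper}
\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold and let $p\ge2$. There is a constant $c$, depending only on $\Lambda,\rho,k$ and $p$, such that for all $T\ge1$ and $N\ge cr$,
\begin{align}
\big\|\partial^k\LE-\partial^k\Lc\big\|_p&\le cD^2\Big(r\sqrt{\frac TN}+\frac{r^2T}N\Big),\label{eq:main}\\
\big\|\E[\partial^k\LE\mid y_{1:T}]-\partial^k\Lc\big\|_p&\le cD^2\,\frac{r^2T}N.\label{eq:bias}
\end{align}
If Assumption \ref{ass}(ii) is dropped, the same statement holds with $c$ depending on $\Lambda,k,p$ and $T$.
\end{theorem}

For $k=1$, summing over coordinates bounds $\|\nabla_\theta\Ec\|_p$ by $\sqrt{d_\theta}$ times the right-hand side of \eqref{eq:main}. The last sentence of the theorem therefore recovers the convergence rate \eqref{eq:old}, now with explicit dependence on the dimension. The case $k=0$ strengthens the log-likelihood bound of \cite{csw} in the same way, and $k=2$ covers Hessians.

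The proof has two parts. Appendix \ref{app:stab} shows that products of Jacobians of the particle system decay exponentially in $L^p$. Appendix \ref{app:main} writes $\Ec$ as a martingale, which contributes the first term in \eqref{eq:main}, plus a remainder that is quadratic in the sampling errors and contributes the second.

\subsection{Lower Bounds}\label{ssec:lower}
In both examples below, Assumption \ref{ass} holds for $k\le2$ with $r=d$ and universal $\Lambda,\rho$, and $D\le2$.

\begin{theorem}\label{thm:lower}
Let $d_x=d_y=d$, $H=I$, $\mu_0=0$ and $P_0=0$. There is a universal constant $c$ such that the following hold for all $d,T\ge1$.
\begin{enumerate}
\item[(a)] Let $A=0$ and $S=\sqrt\theta\,I$ for $\theta\in[1,3]$, and let the data be deterministic with $d\le|y_t|^2\le4d$. If $N\ge cd$, then at $\theta=2$,
\[
\E\,\partial\Ec\ge\frac1c\,\frac{d^2T}N,\qquad\|\partial\Ec\|_2\ge\frac1c\Big(d\sqrt{\frac TN}+\frac{d^2T}N\Big).
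\]
\item[(b)] Let $A=\theta I$ and $S=I$ for $\theta\in[0,2]$, and let $y_t=0$. If $1\le N-1\le d/20$, then
\[
\int_0^2\E|\partial\Ec(\theta)|\,\mathrm d\theta\ge e^{0.9T}-cdT.
\]
\end{enumerate}
\end{theorem}

The data in (a) have the typical size, since $\E|y_t|^2=3d$ under the model at $\theta=2$. Part (a) shows that neither \eqref{eq:main} nor \eqref{eq:bias} can be improved for the gradient. Part (b) shows that the condition $N\ge cr$ cannot be replaced by a sublinear one.

\section{Parameter Learning}\label{sec:learn}
Because Theorem \ref{thm:main} covers second derivatives, it controls the gradient uniformly in $\theta$. This allows us to compare the output of AD-EnKF with the maximum likelihood estimator.

\begin{corollary}\label{cor:learn}
Let the data be deterministic and let $\Theta\subset\R^{d_\theta}$ be a closed ball. Suppose that Assumption \ref{ass} holds with $k=2$ and the same constants throughout $\Theta$, and replace $D$ by its supremum over $\Theta$. For $p\ge2$ there is $c=c(\Lambda,\rho,p,\Theta)$ such that, for $N\ge cr$,
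\begin{equation}\label{eq:unif}
\Big\|\sup_\Theta\frac{|\nabla_\theta\Ec|}T\Big\|_p\le\mathsf e:=cD^2\Big(\frac r{\sqrt{NT}}+\frac{r^2}N\Big).
\end{equation}
Let $\widehat\theta$ and $\widehat\theta_N$ be (measurable) maximizers of $\Lc$ and $\LE$ over $\Theta$, and let $\sigma>0$.
\begin{enumerate}
\item[(a)] If $\Lc(\widehat\theta)-\Lc(\theta)\ge\sigma T|\theta-\widehat\theta|^2$ on $\Theta$, then $\|\widehat\theta_N-\widehat\theta\|_p\le\mathsf e/\sigma$.
\item[(b)] Suppose that $\sigma I\preceq-T^{-1}\nabla_\theta^2\Lc\preceq\sigma'I$ on $\Theta$. Let $\theta^0\in\Theta$, and let $\theta^{i+1}$ be the projection onto $\Theta$ of $\theta^i+(\sigma'T)^{-1}\nabla_\theta\LE(\theta^i)$, with the EnKF noise either reused or redrawn at each iteration. Then
\[
\|\theta^i-\widehat\theta\|_p\le(1-\sigma/\sigma')^i|\theta^0-\widehat\theta|+\mathsf e/\sigma.
\]
\item[(c)] In the model of Theorem \ref{thm:lower}(a), fix $d$ and take $\Theta=[1,3]$ and $|y_t|^2=3d$. There is $c_d>0$ such that $\mathbb P(|\widehat\theta_N-\widehat\theta|\ge c_d/N)\to1$ as $T/N\to\infty$ with $N\ge cd$.
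\end{enumerate}
\end{corollary}

In regular models the statistical error of $\widehat\theta$ has order $T^{-1/2}$. By (a), if $r$, $D$ and $1/\sigma$ stay bounded, then $\sqrt T(\widehat\theta_N-\widehat\theta)\to0$ as soon as $N/\sqrt T\to\infty$. By (c), this can fail when $N=O(\sqrt T)$.

\section{Conclusions and Future Directions}\label{sec:concl}
We have determined the worst-case error of the AD-EnKF gradient in detectable and stabilizable linear-Gaussian models, as a function of the horizon, the ensemble size and the effective dimension. Three questions are left open. The first is the effect of covariance tapering, which should reduce the dependence on $r$ at the price of a bias. The second concerns nonlinear models, where the natural reference is the mean-field EnKF. The third is whether the bias of order $T/N$ can be estimated and subtracted, so that fewer than $\sqrt T$ particles suffice.

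\begin{thebibliography}{99}\small
\bibitem{adrian} M. Adrian, D. Sanz-Alonso and R. Willett. Auto-differentiable data assimilation: co-learning of states, dynamics, and filtering algorithms. arXiv:2603.20891, 2026.
\bibitem{abs} O. Al-Ghattas, J. Bao and D. Sanz-Alonso. Ensemble Kalman filters with resampling. \emph{SIAM/ASA J. Uncertain. Quantif.} 12, 2024.
\bibitem{as} O. Al-Ghattas and D. Sanz-Alonso. Non-asymptotic analysis of ensemble Kalman updates: effective dimension and localization. \emph{Inf. Inference} 13, 2024.
\bibitem{am} B. D. O. Anderson and J. B. Moore. Detectability and stabilizability of time-varying discrete-time linear systems. \emph{SIAM J. Control Optim.} 19, 1981.
\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{csw} Y. Chen, D. Sanz-Alonso and R. Willett. Auto-differentiable ensemble Kalman filters. arXiv:2107.07687, 2021; \emph{SIAM J. Math. Data Sci.} 4, 2022.
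\bibitem{cheng} X. Cheng, D. Sanz-Alonso and N. Waniorek. Time-uniform accuracy of ensemble Kalman filters with localization. arXiv:2609.23927, 2026.
\bibitem{crisan} D. Crisan, P. Del Moral, A. Jasra and H. Ruzayqat. Log-normalization constant estimation using the ensemble Kalman--Bucy filter with application to high-dimensional models. arXiv:2101.11460; \emph{Adv. Appl. Probab.} 54, 2022.
\bibitem{datko} R. Datko. Uniform asymptotic stability of evolutionary processes in a Banach space. \emph{SIAM J. Math. Anal.} 3, 1972.
\bibitem{dg} V. de la Pe\~na and E. Gin\'e. \emph{Decoupling: From Dependence to Independence}. Springer, 1999.
\bibitem{dds} P. Del Moral, A. Doucet and S. S. Singh. Uniform stability of a particle approximation of the optimal filter derivative. \emph{SIAM J. Control Optim.} 53, 2015.
\bibitem{dh} P. Del Moral and E. Horton. A theoretical analysis of one-dimensional discrete generation ensemble Kalman particle filters. \emph{Ann. Appl. Probab.} 33, 2023.
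\bibitem{dnr} P. Del Moral, B. Nasri and B. R\'emillard. Fluctuations and long-time stability of multivariate ensemble Kalman filters. arXiv:2601.17392, 2026.
\bibitem{evensen} G. Evensen. Sequential data assimilation with a nonlinear quasi-geostrophic model using Monte Carlo methods to forecast error statistics. \emph{J. Geophys. Res.} 99, 1994.
\bibitem{hms} M. Hairer, J. C. Mattingly and M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. \emph{Probab. Theory Related Fields} 149, 2011.
\bibitem{hmt} N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. \emph{SIAM Rev.} 53, 2011.
\bibitem{ksw} M. Katzfuss, J. R. Stroud and C. K. Wikle. Ensemble Kalman methods for high-dimensional hierarchical dynamic space-time models. \emph{J. Amer. Statist. Assoc.} 115, 2020.
\bibitem{kl} V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli} 23, 2017.
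\bibitem{ks} S. J. Koopman and N. Shephard. Exact score for time series models in state space form. \emph{Biometrika} 79, 1992.
\bibitem{lw} T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.} 10, 1982.
\bibitem{legland} F. Le Gland, V. Monbet and V.-D. Tran. Large sample asymptotics for the ensemble Kalman filter. In \emph{The Oxford Handbook of Nonlinear Filtering}, 2011.
\bibitem{or} J. Olsson and T. Ryd\'en. Asymptotic properties of particle filter-based maximum likelihood estimators for state space models. \emph{Stochastic Process. Appl.} 118, 2008.
\bibitem{ramassamy} J. Ramassamy, S. Zhang, S. G\"urol and S. Gratton. AD-EnKF with adaptive inflation for data-driven state estimation. arXiv:2612.01935, 2026.
\end{thebibliography}

\appendix

\paragraph{Notation} Set $M:=N-1$ and $\eps:=\sqrt{r/M}$. In Appendices \ref{app:aux}--\ref{app:main} we assume $\eps\le1$. Define
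\[
|U|_r:=\big(|U|_\op^2+|U|^2/r\big)^{1/2}.
\]
This norm is invariant under transposition, is monotone in $UU^\top$, and satisfies $|U_1UU_2|_r\le|U_1|_\op|U|_r|U_2|_\op$. Constants $c$ and $\varrho\in(0,1)$ may change from line to line. Unless stated otherwise, they depend only on $\Lambda,\rho,k$ and the moment exponent $p$.

We write $\xi=\Oc(a)$ if for every $p\ge1$ there is $c$ such that $\|\xi\|_p\le ca$ whenever $M\ge cr$. In $\Oc(\varrho^n)$ the rate may depend on $p$. By H\"older's inequality, any bounded number of such estimates can be multiplied.

\section{Auxiliary Results}\label{app:aux}
We have $B(C)=A(I+CH^\top H)^{-1}$ and $\Phi(C)=B(C)CA^\top+Q$. The resolvent identity gives the following standard formulas, for $C,P\succeq0$ and $E=C-P$:
\begin{equation}\label{eq:id}
\begin{gathered}
B(C)=B(P)(I-E\Omega(C)),\qquad \Phi(C)-\Phi(P)=B(C)EB(P)^\top,\\
A(K(C)-K(P))=B(C)EH^\top\Sigma(P)^{-1}.
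\end{gathered}
\end{equation}
Taking $P=0$ in the last one gives $AK(C)=B(C)CH^\top$. Completing the square gives, for every matrix $L'$,
\begin{equation}\label{eq:opt}
\Phi(C)\preceq(A-L'H)C(A-L'H)^\top+L'L'^\top+Q,
\end{equation}
with equality at $L'=AK(C)$. In particular $\Phi$ is monotone. We also use $|\Sigma(C)^{-1}|_\op\le1$ and $|K(C)|_\op\le|C|_\op^{1/2}$.

\begin{lemma}\label{lem:ric}
Let $C\succeq0$ with $|C|_\op\le a$. With constants that also depend on $a$, for all $n\ge1$,
\[
|\Phi^n(C)|_\op\le c,\qquad\Tr\Phi^n(C)\le c(\Tr C+r),\qquad|B(\Phi^{n-1}(C))\cdots B(C)|_\op\le c\varrho^n.
\]
\end{lemma}
\begin{proof}
The first bound follows by iterating \eqref{eq:opt} with $L'=L$. Write $C^j=\Phi^j(C)$ and $A_0=A-SF$, and choose $\eta>0$ with $(1+\eta)\rho^2<1$. By the first bound,
\[
C^{j+1}\preceq AC^jA^\top+Q\preceq(1+\eta)A_0C^jA_0^\top+cQ.
\]
Iterating and taking traces gives the second bound.

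For the third, fix $v_n\in\R^{d_x}$ and set $v_j=B(C^j)^\top v_{j+1}$ and $b_j=G(C^j)^\top v_{j+1}$ for $0\le j<n$. The definition of $\Phi$ gives $v_{j+1}^\top C^{j+1}v_{j+1}=v_j^\top C^jv_j+|b_j|^2$. Hence $\sum_{j<m}|b_j|^2\le c|v_m|^2$ for each $m\le n$. Moreover $v_j=A_0^\top v_{j+1}+[-H^\top,F^\top]b_j$, so Young's convolution inequality yields $s_m:=\sum_{j\le m}|v_j|^2\le c|v_m|^2$. Since $|v_m|^2=s_m-s_{m-1}$, we get $s_{m-1}\le(1-1/c)s_m$. Therefore $|v_0|^2\le c(1-1/c)^n|v_n|^2$.
\end{proof}

Let $Z$ be a matrix with $M$ columns and independent $\Nc(0,1/M)$ entries. We use the following known facts, for deterministic $U$ and $G$.
\begin{enumerate}
\item[(G1)] $\operatorname{Var}f(Z)\le M^{-1}\E|\nabla f(Z)|^2$. If $f$ is $a$-Lipschitz for the Frobenius norm, then $\E e^{q(f-\E f)}\le e^{q^2a^2/(2M)}$ \cite[Theorems 3.20 and 5.5]{blm}.
\item[(G2)] If $f$ is a polynomial of degree at most two with coefficients in a normed space, then the $L^p$ norm of $f(Z)$ is at most $c_p$ times its $L^1$ norm \cite[Section 3.2]{dg}.
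\item[(G3)] $\E|GZU^\top|_\op\le M^{-1/2}(|G||U|_\op+|G|_\op|U|)$ \cite[Proposition 10.1]{hmt}.
\item[(G4)] $\E|G(ZZ^\top-I)G^\top|_\op\le c(M^{-1/2}|G|_\op|G|+M^{-1}|G|^2)$ \cite[Theorem 4]{kl}.
\end{enumerate}

\begin{lemma}\label{lem:gauss}
Let $X=U+GZ$ and $X'=U'+G'Z$ have deterministic coefficients $\Psi=[U,G]$ and $\Psi'=[U',G']$. Put $\Delta=XX'^\top-\E XX'^\top=XX'^\top-\Psi\Psi'^\top$.
\begin{enumerate}
\item[(a)] If $\Delta$ is square, then $\|\Tr\Delta\|_p\le cM^{-1/2}|\Psi||\Psi'|$.
\item[(b)] $\||\Delta|_r\|_p\le c\eps|\Psi|_r|\Psi'|_r$.
\item[(c)] $\E|X|_r^q\le|\Psi|_r^q\exp(cq\eps+q^2/M)$ for all $q>0$, with $c$ universal.
\item[(d)] If $|G|_\op\le1$ and $0\le q\le M/4$, then $\E\exp\big(q(|X|^2-|\Psi|^2)\big)\le\exp(4q^2|\Psi|^2/M)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The gradient of $\Tr\Delta$ in $Z$ is $G^\top X'+G'^\top X$, and $\E|X|^2=|\Psi|^2$. By (G1), $\operatorname{Var}\Tr\Delta\le4|\Psi|^2|\Psi'|^2/M$. Now use (G2).

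(b) Normalize $|\Psi|_r=|\Psi'|_r=1$. Applying the variance bound to each pair of rows of $X,X'$ and summing gives $\E|\Delta|^2\le4r^2/M=4r\eps^2$. Next,
\[
\Delta=GZU'^\top+UZ^\top G'^\top+G(ZZ^\top-I)G'^\top.
\]
Use (G3) for the first two terms. For the third, apply (G4) to the matrix obtained by stacking $G$ on $G'$. This gives $\E|\Delta|_\op\le c\eps$, and (G2) concludes.

(c) Normalize $|\Psi|_r=1$. By (b) with $X'=X$, we have $\E|X|_r^2\le1+c\eps$, and hence $\E|X|_r\le1+c\eps$. The map $Z\mapsto|X|_r$ is $\sqrt2$-Lipschitz. Use $x^q\le e^{q(x-1)}$ and (G1).

(d) In a suitable orthonormal basis, $X$ has independent coordinates $x_i\sim\Nc(a_i,v_i)$ with $v_i\le1/M$. Sum over $i$ the inequalities
\[
\log\E e^{qx_i^2}=\frac{qa_i^2}{1-2qv_i}-\frac12\log(1-2qv_i)\le\frac{q(a_i^2+v_i)}{1-2qv_i}\le q(a_i^2+v_i)\Big(1+\frac{4q}M\Big).\qedhere
\]
\end{proof}

\section{Stability of the Linearized Ensemble Kalman Filter}\label{app:stab}
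\paragraph{Choice of coordinates.} By monotonicity and Lemma \ref{lem:ric}, $\Phi^n(0)$ increases to a fixed point $P_\infty$ with $|P_\infty|_\op\le c$ and $\Tr P_\infty\le cr$. The matrix $B_\infty:=B(P_\infty)$ satisfies $|B_\infty^n|_\op\le c\varrho^n$. Let $\Upsilon:=(\sum_{n\ge0}(B_\infty^n)^\top B_\infty^n)^{1/2}$. Then $I\preceq\Upsilon\preceq cI$ and $B_\infty^\top\Upsilon^2B_\infty=\Upsilon^2-I$.

Freeze $\Upsilon$ at the parameter under consideration and change the state variable to $\Upsilon x$. This leaves $\Lc$, $\LE$ and $e_t$ unchanged, and preserves Assumption \ref{ass} with a larger $\Lambda$. We may therefore assume
\begin{equation}\label{eq:kappa}
|B_\infty|_\op\le\kappa<1,\qquad\kappa=\kappa(\Lambda,\rho).
\end{equation}

\paragraph{Means and anomalies.} Write $x_0^n=\mu_0+P_0^{1/2}\gamma_0^n$ with $\gamma_0^n$ standard Gaussian. For $t\ge0$ let $w_t^n$ be the column vector $(\gamma_t^n,\xi_{t+1}^n)$. Let the columns of $\mathsf U\in\R^{N\times M}$ be an orthonormal basis of $(1,\dots,1)^\perp$, and set
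\[
X_t:=M^{-1/2}[\widehat x_t^{\,1},\dots,\widehat x_t^{\,N}]\mathsf U,\qquad Z_t:=M^{-1/2}[w_t^1,\dots,w_t^N]\mathsf U,\qquad\bar w_t:=\frac1N\sum_nw_t^n.
\]
Then $C_t=X_tX_t^\top$, the entries of $Z_t$ are independent $\Nc(0,1/M)$, and $\bar w_t\sim\Nc(0,I/N)$ is independent of $Z_t$. Let $\Fc_t$ be generated by the $w_s^n$ with $s<t$, and write $\E_t:=\E[\,\cdot\mid\Fc_t]$.

Put $X_t:=0$ and $C_t:=0$ for $t\le0$. Let $B_t:=B(C_t)$, let $G_t:=G(C_t)$ for $t\ge1$, and let $G_0:=[AP_0^{1/2},S]$. The algorithm gives
\begin{equation}\label{eq:X}
X_{t+1}=B_tX_t+G_tZ_t,\qquad t\ge0.
\end{equation}
This recursion does not involve the data. We further write
\[
\Psi_t:=[B_tX_t,G_t],\quad\Phi_t:=\Psi_t\Psi_t^\top=\E_tC_{t+1},\quad\Delta_{t+1}:=C_{t+1}-\Phi_t,\quad\zeta_{t+1}:=G_t\bar w_t.
\]
Thus $\Phi_0=P_1$, and $\Phi_t=\Phi(C_t)$ for $t\ge1$.

Let $t\ge1$ and let $\Gamma_t$ consist of the first $d_y$ rows of $Z_t$. By the last identity in \eqref{eq:id}, the derivative of \eqref{eq:X} with respect to $X_t$ in a direction $V$ is
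\begin{equation}\label{eq:J}
J_tV=B_t\big(V+(VX_t^\top+X_tV^\top)Y_t\big),\qquad Y_t:=H^\top\Sigma(C_t)^{-1}(\Gamma_t-HX_t).
\end{equation}
Set $J_{t,s}:=J_{t-1}\cdots J_s$ and $B_{t,s}:=B_{t-1}\cdots B_s$, where empty products are the identity.

\begin{proposition}\label{prop:stab}
Uniformly in $1\le s\le t$, we have $|X_t|_r=\Oc(1)$ and $|B_{t,s}|_\op=\Oc(\varrho^{t-s})$. Moreover, for each $p\ge1$, if $M\ge cr$ and $V$ is $\Fc_s$-measurable, then
\[
\big\||J_{t,s}V|_r\big\|_p\le c\varrho^{t-s}\big\||V|_r\big\|_{4p}.
\]
\end{proposition}

We treat the two products together. Fix $s\ge1$. In \emph{case I} let $V_t=B_{t,s}$ and $|\cdot|_\circ=|\cdot|_\op$. In \emph{case II} let $V_t=J_{t,s}V$ and $|\cdot|_\circ=|\cdot|_r$, and put $\dot C_t:=V_tX_t^\top+X_tV_t^\top$. With $\widetilde C_t:=I+C_t$, define
\[
\tau_t:=|X_t|_r,\qquad\delta_t:=(\det\widetilde C_t)^{1/2}\ge1,\qquad\nu_t:=|\widetilde C_t^{-1/2}V_t|_\circ.
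\]
Note that $\nu_t\le|V_t|_\circ\le(1+\tau_t)\nu_t$. The weighted norm $\nu_t$ can jump when the ensemble collapses in some direction. The first lemma shows that any such jump is compensated by a drop in $\delta_t$.

\begin{lemma}\label{lem:step}
There are a constant $c_1=c_1(\Lambda,\rho)>0$ and $\Fc_{t+1}$-measurable variables $\chi_t,\omega_t\ge1$ such that
\begin{align}
\tau_{t+1}&\le\chi_t(\kappa\tau_t+c_1),&\delta_{t+1}&\le e^{c_1r}\omega_t\delta_t,&&t\in\mathbb Z,\label{eq:s1}\\
|V_{t+1}|_\circ&\le(1+\tau_t)\omega_t|V_t|_\circ,&\delta_{t+1}\nu_{t+1}&\le e^{c_1r}\omega_t\delta_t\nu_t,&&t\ge s.\label{eq:s2}
\end{align}
For all $q>0$ we have $\E_t\chi_t^q\le2\exp(cq\eps+q^2/M)$, with $c$ universal. For each $p$ we have $\E_t\omega_t^p\le c$ if $M\ge cr$.
\end{lemma}
\begin{proof}
For $t<0$ take $\chi_t=\omega_t=1$. Let $t\ge0$ and $Q_1:=P_\infty+P_1$. Using \eqref{eq:opt} with $L'=AK(P_\infty)$ when $t\ge1$, we get
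\[
\Phi_t\preceq B_\infty C_tB_\infty^\top+Q_1,\qquad|Q_1|_\op\le c,\qquad\Tr Q_1\le cr.
\]
Write $\widetilde\Phi_t:=I+\Phi_t$. By \eqref{eq:kappa}, for a suitable $c_1$,
\begin{equation}\label{eq:drift}
|\Psi_t|_r\le\kappa\tau_t+c_1,\qquad\det\widetilde\Phi_t\le e^{\Tr Q_1}\det(I+X_t^\top B_\infty^\top B_\infty X_t)\le e^{2c_1r}\delta_t^2.
\end{equation}
Define $\chi_t:=\max\{1,\tau_{t+1}/(\kappa\tau_t+c_1)\}$. Its moment bound follows from Lemma \ref{lem:gauss}(c).

Let $0<\lambda_1\le\dots\le\lambda_{d_x}$ be the eigenvalues of $\widetilde\Phi_t^{-1/2}\widetilde C_{t+1}\widetilde\Phi_t^{-1/2}$, and set
\[
\beta_t:=\sum_i(\lambda_i-1)=|\widetilde\Phi_t^{-1/2}X_{t+1}|^2-|\widetilde\Phi_t^{-1/2}\Psi_t|^2.
\]
Since $\lambda\le e^{\lambda-1}$, we have $\prod_i\lambda_i\le e^{\beta_t}$ and $\prod_{i\ge2}\lambda_i\le e^{1+\beta_t}$. As $\delta_{t+1}^2=\det\widetilde\Phi_t\prod_i\lambda_i$, \eqref{eq:drift} gives
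\begin{equation}\label{eq:det}
\delta_{t+1}\max\{1,\lambda_1^{-1/2}\}\le e^{c_1r}e^{(1+\beta_t)/2}\delta_t.
\end{equation}
For $t\ge1$ the matrix $\Phi_t-Q$ is positive semidefinite with rank at most $M$, while $\Tr\Phi_0\le cr$. Hence $|\widetilde\Phi_t^{-1/2}\Psi_t|^2=\Tr(\widetilde\Phi_t^{-1}\Phi_t)\le M+cr$. Also $|\widetilde\Phi_t^{-1/2}G_t|_\op\le1$. By Lemma \ref{lem:gauss}(d), $\E_te^{p\beta_t}\le c$ when $M\ge4p$.

Now let $t\ge s$. Write $V_{t+1}=B_tV'$, where $V'=V_t$ in case I and $V'=V_t+\dot C_tY_t$ in case II. Set $\omega_t':=|\widetilde C_t^{-1/2}V'|_\circ/\nu_t$, with $\omega'_t:=0$ if $\nu_t=0$ or $t<s$. In case I, $\omega_t'\le1$. In case II, with $\Sigma=\Sigma(C_t)$,
\[
\widetilde C_t^{-1/2}\dot C_tY_t=\big(\widetilde C_t^{-1/2}\dot C_t\widetilde C_t^{-1/2}\big)\big(\widetilde C_t^{1/2}H^\top\Sigma^{-1/2}\big)\big(\Sigma^{-1/2}\Gamma_t-\Sigma^{-1/2}HX_t\big).
\]
The first factor has $|\cdot|_r$-norm at most $2\nu_t$, the second has operator norm at most $\Lambda$, and $|\Sigma^{-1/2}HX_t|_\op\le1$. Lemma \ref{lem:gauss}(c), applied to the term containing $\Gamma_t$, gives $\E_t(\omega_t')^p\le c$.

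Finally, with $K=K(C_t)$ we have $B_tB_t^\top\preceq2AA^\top+2\Lambda^2AKK^\top A^\top$. Therefore $B_t\widetilde C_tB_t^\top\preceq c\widetilde\Phi_t$, and so $|\widetilde\Phi_t^{-1/2}V_{t+1}|_\circ\le c\omega_t'\nu_t$. It follows that
\[
\nu_{t+1}\le c\lambda_1^{-1/2}\omega_t'\nu_t,\qquad|V_{t+1}|_\circ\le c(1+\tau_t)\omega_t'\nu_t.
\]
Together with \eqref{eq:det}, this proves the lemma with $\omega_t:=c(1+e^{\beta_t/2})(1+\omega_t')$.
\end{proof}

The second lemma gives contraction over a block of steps that starts from a bounded ensemble.

\begin{lemma}\label{lem:local}
Fix $a>0$ and $p\ge1$. There are $c,\varrho$, and for each $\ell\ge1$ a constant $c(\ell)$, all depending also on $a$, such that for $t\ge s$ and $M\ge c(\ell)r$,
\[
(\E_t|V_{t+\ell}|_\circ^p)^{1/p}\le\big(c\varrho^\ell+c(\ell)\eps\big)|V_t|_\circ\qquad\text{on }\{\tau_t\le a\}.
\]
\end{lemma}
\begin{proof}
Condition on $\Fc_t$ and normalize $|V_t|_\circ=1$. All times below lie in $[t,t+\ell]$, and $\Oc_\ell$ denotes conditional moment bounds whose constants may depend on $\ell$. By Lemma \ref{lem:step}, $\tau_u$ and $|V_u|_\circ$ are $\Oc_\ell(1)$. By \eqref{eq:drift} and Lemma \ref{lem:gauss}(b), $|\Delta_{u+1}|_r=\Oc_\ell(\eps)$.

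Let $C_u':=\Phi^{u-t}(C_t)$. By \eqref{eq:id},
\[
C_{u+1}-C_{u+1}'=B_u(C_u-C_u')B(C_u')^\top+\Delta_{u+1}.
\]
Thus $|C_u-C_u'|_r=\Oc_\ell(\eps)$ by induction, and $|B_u-B(C_u')|_\op=\Oc_\ell(\eps)$ by \eqref{eq:id}. Lemma \ref{lem:ric} now gives
\begin{equation}\label{eq:Bloc}
|B_{v,u}|_\op\le c\varrho^{v-u}+\Oc_\ell(\eps),\qquad t\le u\le v\le t+\ell,
\end{equation}
with $c,\varrho$ independent of $\ell$. This settles case I.

In case II we use the cancellation
\[
\E_u[Y_uX_{u+1}^\top]=H^\top\Sigma(C_u)^{-1}\big(AK(C_u)-B_uC_uH^\top\big)^\top=0.
\]
By \eqref{eq:J}, it implies $\E_u\dot C_{u+1}=B_u\dot C_uB_u^\top$. Both $V_{u+1}$ and $X_{u+1}$ have the form in Lemma \ref{lem:gauss}, with $Z=Z_u$ and $\Fc_u$-measurable coefficients of $|\cdot|_r$-norm $\Oc_\ell(1)$. Hence $|\dot C_{u+1}-B_u\dot C_uB_u^\top|_r=\Oc_\ell(\eps)$. Since $|\dot C_t|_r\le2a$, \eqref{eq:Bloc} yields
\[
|\dot C_u|_r\le c\varrho^{2(u-t)}+\Oc_\ell(\eps).
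\]
By Lemma \ref{lem:gauss}(c) and $|\Sigma(C_u)^{-1}HX_u|_\op\le1$, we have $\E_u|\dot C_uY_u|_r^{2p}\le c|\dot C_u|_r^{2p}$. Insert these bounds in
\[
V_{t+\ell}=B_{t+\ell,t}V_t+\sum_{u=t}^{t+\ell-1}B_{t+\ell,u}\dot C_uY_u.
\]
By the Cauchy--Schwarz inequality, the conditional $L^p$ norm of $|V_{t+\ell}|_r$ is at most $c\varrho^\ell+c\sum_{j<\ell}\varrho^{\ell-j}\varrho^{2j}+c(\ell)\eps$, as required.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stab}]
Fix $p\ge2$. We choose the constants in order.

First let $b:=8c_1/(1-\kappa)$. Next, using Lemma \ref{lem:local} with $a=2b$, choose $\ell$ such that $\kappa^\ell\le1/16$ and, for $\eps$ small enough,
\begin{equation}\label{eq:good}
\E_t\nu_{t+\ell}^p\le\tfrac14\nu_t^p\qquad\text{on }\{\tau_t\le2b\},\quad t\ge s.
\end{equation}
For a block starting at $t$, put $\chi:=\prod_u\chi_u$ and $\omega:=\prod_u(e^{c_1r}\omega_u)$, with products over $t\le u<t+\ell$. By Lemma \ref{lem:step}, $\E_t\omega^{4p}\le e^{c_2r}$ for a constant $c_2$ that depends on $\ell$ and $p$. Now choose a constant $q_0\ge\max\{\ell,p\}$ so large that $q:=q_0r$ satisfies
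\begin{equation}\label{eq:q}
e^{(c_2+2pb^2)r}\,2^{-q}\le\tfrac14.
\end{equation}
Finally take $\eps$ so small that
\[
\E_t\chi^{4q}\le2^\ell\exp\big(q\ell(4c\eps+16q_0\eps^2)\big)\le2^{4q}.
\]
All the requirements on $M$ have the form $M\ge cr$.

Define
\[
W_t:=\delta_t^p(\tau_t/b)^q,\qquad\vartheta:=e^{2pb^2r}\omega^p(\chi/4)^q.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:q}, $(\E_t\vartheta^2)^{1/2}\le1/4$. Iterating \eqref{eq:s1} gives $\tau_{t+\ell}\le\chi(\tau_t/16+b/8)$, so that
\[
\tau_{t+\ell}/b\le(\chi/4)\max\{\tau_t/(2b),1\}.
\]
If $\tau_t\le2b$, then $\delta_t^p\le e^{p\Tr(C_t)/2}\le e^{2pb^2r}$. Hence, whatever the value of $\tau_t$,
\[
\delta_t^p\max\{\tau_t/(2b),1\}^q\le e^{2pb^2r}(1+W_t).
\]
Lemma \ref{lem:step} gives $\delta_{t+\ell}\le\omega\delta_t$ and $\delta_{t+\ell}\nu_{t+\ell}\le\omega\delta_t\nu_t$. We conclude that
\begin{equation}\label{eq:W}
W_{t+\ell}\le\vartheta(1+W_t)\quad(t\in\mathbb Z),\qquad\nu_{t+\ell}^pW_{t+\ell}\le\vartheta\,\nu_t^p(1+W_t)\quad(t\ge s).
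\end{equation}
The first inequality gives $\|W_{t+\ell}\|_2\le\frac14(1+\|W_t\|_2)$. Since $W_t=0$ for $t\le0$, we obtain $\|W_t\|_2\le1$ for all $t$. As $(\tau_t/b)^p\le1+W_t$ and $p$ is arbitrary, this proves $\tau_t=\Oc(1)$.

On $\{\tau_t>2b\}$ we have $\nu_{t+\ell}^p\le\omega^p\delta_t^p\nu_t^p\le\omega^p2^{-q}W_t\nu_t^p$. By \eqref{eq:q}, the conditional expectation of the right-hand side is at most $\frac14W_t\nu_t^p$. Combining this with \eqref{eq:good} and \eqref{eq:W},
\[
\E_t\big[\nu_{t+\ell}^p(1+W_{t+\ell})\big]\le\tfrac12\nu_t^p(1+W_t),\qquad t\ge s.
\]
Therefore $\E\nu_{s+n\ell}^p\le2^{-n}\E[\nu_s^p(1+W_s)]\le2^{1-n}\||V_s|_\circ\|_{2p}^p$.

If $t'=s+n\ell\le t<t'+\ell$, then \eqref{eq:s2} gives
\[
|V_t|_\circ\le\nu_{t'}(1+\tau_{t'})\prod_{u=t'}^{t-1}(1+\tau_u)\omega_u.
\]
There are at most $2\ell$ factors after $\nu_{t'}$, and each is $\Oc(1)$. Hence $\||V_t|_\circ\|_{p/2}\le c2^{-n/p}\||V_s|_\circ\|_{2p}$. Replacing $p$ by $2p$ proves the remaining two assertions.
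\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Write $\bar B_t:=B(P_t)$ and $\bar B_{t,s}:=\bar B_{t-1}\cdots\bar B_s$. Let
\[
u_t:=m_t-\mu_t,\qquad E_t:=C_t-P_t,\qquad f_t:=H^\top\Sigma(P_t)^{-1}e_t.
\]
The ensemble mean satisfies $m_{t+1}=Am_t+AK(C_t)(y_t-Hm_t)+\zeta_{t+1}$. We have $u_1=\zeta_1$ and $E_1=\Delta_1$, and by \eqref{eq:id},
\begin{equation}\label{eq:err}
u_{t+1}=B_t(u_t+E_tf_t)+\zeta_{t+1},\qquad E_{t+1}=B_tE_t\bar B_t^\top+\Delta_{t+1}.
\end{equation}

\begin{lemma}\label{lem:der}
For $0\le j\le k$, uniformly in $1\le s\le t$:
\begin{enumerate}
\item[(a)] $|\partial^jP_t|_\op\le c$ and $|\partial^j\bar B_{t,s}|_\op\le c\varrho^{t-s}$;
\item[(b)] $|\partial^jX_t|_r+|\partial^j\Psi_{t-1}|_r=\Oc(1)$ and $|\partial^jB_{t,s}|_\op=\Oc(\varrho^{t-s})$;
\item[(c)] $|\partial^j\zeta_t|+|\partial^j\Delta_t|_r+|\partial^jE_t|_r=\Oc(\eps)$.
\end{enumerate}
\end{lemma}
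\begin{proof}
We begin with the bound on $\partial^jX_t$, by induction on $j$. The case $j=0$ is in Proposition \ref{prop:stab}. For $t\ge1$, recursion \eqref{eq:X} reads
\[
X_{t+1}=AX_t+AX_tX_t^\top H^\top\Sigma(C_t)^{-1}(\Gamma_t-HX_t)+[0,S]Z_t.
\]
Differentiating $j\ge1$ times gives $\partial^jX_{t+1}=J_t\partial^jX_t+\mathsf V_{t+1}$, where $\mathsf V_{t+1}=U'+G'Z_t$. Here $U'$ and the two blocks of $G'$ are sums of a bounded number of products of the following matrices and their transposes: $H$, $\Sigma(C_t)^{-1}$, $\partial^iA$ and $\partial^iS$ with $i\le j$, and $\partial^iX_t$ with $i<j$. Each product contains a factor $\partial^iX_t$ or $\partial^iS$. Bound that factor in $|\cdot|_r$ and the others in operator norm. The induction hypothesis and Lemma \ref{lem:gauss}(c) give $|\mathsf V_{t+1}|_r=\Oc(1)$. The same holds for $\mathsf V_1:=(\partial^jG_0)Z_0$. Since $\mathsf V_s$ is $\Fc_s$-measurable and
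\[
\partial^jX_t=\sum_{s=1}^tJ_{t,s}\mathsf V_s,
\]
Proposition \ref{prop:stab} gives $|\partial^jX_t|_r=\Oc(1)$. The same product structure then gives $|\partial^j\Psi_t|_r+|\partial^jB_t|_\op=\Oc(1)$.

By Leibniz's rule, $\partial^jB_{t,s}$ is a sum of $(t-s)^j$ products. Each has at most $j$ differentiated factors. They separate at most $j+1$ undifferentiated stretches $B_{v,u}$, of total length at least $t-s-j$. Proposition \ref{prop:stab} and H\"older's inequality finish the proof of (b), after increasing $\varrho$ to absorb the factor $(t-s)^j$.

For (a), the case $j=0$ is Lemma \ref{lem:ric}. By \eqref{eq:id} and induction on $j$, the matrix $\partial^jP_{t+1}-\bar B_t(\partial^jP_t)\bar B_t^\top$ is bounded in operator norm, and so is $\partial^jP_1$. Summing the resulting geometric series bounds $\partial^jP_t$. The Leibniz argument then bounds $\partial^j\bar B_{t,s}$.

For (c), $\partial^j\zeta_t=(\partial^jG_{t-1})\bar w_{t-1}$ is conditionally Gaussian with second moment $|\partial^jG_{t-1}|^2/N=\Oc(\eps^2)$. Next, $\partial^iX_t$ has the form in Lemma \ref{lem:gauss} with coefficient $\partial^i\Psi_{t-1}$, and
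\begin{equation}\label{eq:dDelta}
\partial^j\Delta_t=\sum_{i=0}^j\binom ji\Big(\partial^iX_t(\partial^{j-i}X_t)^\top-\partial^i\Psi_{t-1}(\partial^{j-i}\Psi_{t-1})^\top\Big).
\end{equation}
Lemma \ref{lem:gauss}(b) gives $|\partial^j\Delta_t|_r=\Oc(\eps)$. Finally, differentiate $E_t=\sum_{s=1}^tB_{t,s}\Delta_s\bar B_{t,s}^\top$ and use (a) and (b).
\end{proof}

\begin{remark}\label{rem:D}
Let $a\ge1$. Suppose that $|\mu_0|\le a\sqrt r$ and that each $y_t$ is Gaussian with $|\E y_t|\le a\sqrt r$ and $\mathrm{Cov}(y_t)\preceq a^2I$. Then $\|Uy_t\|_{4p}\le ca\sqrt r|U|_r$. Differentiating
\[
e_t=y_t-H\bar B_{t,1}A\mu_0-\sum_{s=1}^{t-1}H\bar B_{t,s+1}AK(P_s)y_s
\]
and using Lemma \ref{lem:der}(a) gives $D_t\le ca$, as claimed in Section \ref{ssec:kf}.
\end{remark}

Adding up the errors of the individual time steps would only give the order $T/\sqrt N$. To exhibit the cancellation between them, define backward in time
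\begin{equation}\label{eq:adj}
g_t=f_t+\bar B_t^\top g_{t+1},\qquad\Pi_t=\Omega(P_t)+\Pi_t',\qquad\Pi_t':=\bar B_t^\top\Pi_{t+1}\bar B_t,
\end{equation}
with $g_{T+1}=0$ and $\Pi_{T+1}=0$. The matrices $\Pi_t$ are deterministic, and the vectors $g_t$ are functions of the data only.

\begin{lemma}\label{lem:dec}
For every $\theta$ and every realization of the noise, $\Ec=\sum_{t=1}^T(\Mc_t+\Rc_t)$, where
\begin{align*}
\Mc_t&:=g_t^\top\zeta_t+\tfrac12g_t^\top\Delta_tg_t-\tfrac12\Tr(\Pi_t\Delta_t),\\
\Rc_t&:=-\tfrac12z_t^\top\Omega(C_t)z_t+\tfrac12\Tr\big(\Pi_t'E_t\Omega(C_t)E_t\big)+\tfrac12\int_0^1(1-\lambda)\Tr\big[(\Omega(P_t+\lambda E_t)E_t)^2\big]\,\mathrm d\lambda,
\end{align*}
and
\begin{equation}\label{eq:z}
z_t:=u_t+E_tg_t=\sum_{s=1}^tB_{t,s}(\zeta_s+\Delta_sg_s).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:err} and \eqref{eq:adj}, $z_{t+1}=B_tz_t+\zeta_{t+1}+\Delta_{t+1}g_{t+1}$. This gives \eqref{eq:z}.

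Consider the linear functionals $l_t(u,E):=g_t^\top u+\frac12g_t^\top Eg_t-\frac12\Tr(\Pi_tE)$, so that $\Mc_t=l_t(\zeta_t,\Delta_t)$. Fix $t$ and drop it from the notation. Put $\Omega=\Omega(C)$, $v=u+Ef$, $w=\bar B^\top g_{t+1}$ and
\[
\varphi(\lambda):=\log\det\Sigma(P+\lambda E).
\]
With $a=\Sigma(P)^{-1}e$ we have $y-Hm=\Sigma(C)a-Hv$. Expanding the quadratic form in $h_t(m,C)$ gives
\[
h_t(m,C)-h_t(\mu,P)=f^\top u+\tfrac12f^\top Ef-\tfrac12v^\top\Omega v-\tfrac12\big(\varphi(1)-\varphi(0)\big).
\]
By \eqref{eq:err} and $B=\bar B(I-E\Omega)$,
\[
l_{t+1}(u_{t+1},E_{t+1})-\Mc_{t+1}=w^\top(I-E\Omega)v+\tfrac12w^\top(E-E\Omega E)w-\tfrac12\Tr\big(\Pi'(E-E\Omega E)\big).
\]
Add the two displays and use $g=f+w$ and $z=v+Ew$. The right-hand sides sum to
\[
l_t(u,E)-\tfrac12z^\top\Omega z+\tfrac12\Tr(\Pi'E\Omega E)+\tfrac12\big(\Tr(\Omega(P)E)-\varphi(1)+\varphi(0)\big).
\]
We have $\varphi'(0)=\Tr(\Omega(P)E)$ and $\varphi''(\lambda)=-\Tr[(\Omega(P+\lambda E)E)^2]$. By Taylor's formula, the last display equals $l_t(u_t,E_t)+\Rc_t$. Sum over $t$ and use $l_1(u_1,E_1)=\Mc_1$ and $l_{T+1}=0$.
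\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $D<\infty$. Let $\bar D_t:=\sum_{s=1}^T\varrho^{|t-s|}D_s\ge1$, where $\varrho$ may increase from line to line. By Young's and Jensen's inequalities,
\[
\sum_t\bar D_t^4\le cTD^4,\qquad\sum_t\bar D_t^2\le cTD^2.
\]
Solving \eqref{eq:adj} gives $g_t=\sum_{s=t}^T\bar B_{s,t}^\top H^\top\Sigma(P_s)^{-1}e_s$ and $\Pi_t=\sum_{s=t}^T\bar B_{s,t}^\top\Omega(P_s)\bar B_{s,t}$. By Lemma \ref{lem:der}(a), \eqref{eq:D} and Fubini's theorem, for $j\le k$,
\begin{equation}\label{eq:g}
|\partial^j\Pi_t|_\op+|\partial^j\Pi_t'|_\op\le c,\qquad\|U\partial^jg_t\|_{4p}\le c\sqrt r\,\bar D_t\,\big\||U|_r\big\|_{4p},
\end{equation}
for every random matrix $U$ that is independent of the data.

\emph{The martingale.} By \eqref{eq:dDelta}, the variables $\partial^k\Mc_t$ are martingale differences for the filtration generated by $\Fc_t$ and $y_{1:T}$. Each is a sum of a bounded number of terms of the forms
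\[
g^\top G\bar w_{t-1},\qquad g^\top(XX'^\top-\Psi\Psi'^\top)g',\qquad\Tr\big(\Pi(XX'^\top-\Psi\Psi'^\top)\big).
\]
Here $g,g'$ are derivatives of $g_t$, and $G$ and $\Pi$ are derivatives of $G_{t-1}$ and $\Pi_t$. The matrices $X,X'$ are derivatives of $X_t$, with coefficients $\Psi,\Psi'$.

Condition on $\Fc_{t-1}$ and the data. The first term is Gaussian. For the other two, apply Lemma \ref{lem:gauss}(a) to the pairs $(g^\top X,g'^\top X')$ and $(\Pi X,X')$. The three conditional $L^p$ norms are at most $cM^{-1/2}$ times
\[
|G^\top g|,\qquad|\Psi^\top g|\,|\Psi'^\top g'|,\qquad|\Psi||\Psi'|,
\]
respectively. By \eqref{eq:g} and Lemma \ref{lem:der}(b), $\|\partial^k\Mc_t\|_p\le crM^{-1/2}\bar D_t^2$. The Burkholder and Minkowski inequalities give
\begin{equation}\label{eq:mart}
\Big\|\sum_t\partial^k\Mc_t\Big\|_p\le c\Big(\sum_t\|\partial^k\Mc_t\|_p^2\Big)^{1/2}\le cD^2r\sqrt{T/M}.
\end{equation}

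\emph{The remainder.} Differentiate \eqref{eq:z}. By Lemma \ref{lem:der}, both $|\partial^i(B_{t,s}\zeta_s)|$ and $|\partial^i(B_{t,s}\Delta_s)|_r$ are $\Oc(\eps\varrho^{t-s})$. The matrices $\partial^i(B_{t,s}\Delta_s)$ are independent of the data, so \eqref{eq:g} gives
\[
\|\partial^jz_t\|_{4p}\le c\eps\sqrt r\,\bar D_t,\qquad j\le k.
\]
For $\lambda\in[0,1]$ the matrix $P_t+\lambda E_t$ is positive semidefinite. Hence Lemma \ref{lem:der} gives $|\partial^j\Omega(P_t+\lambda E_t)|_\op=\Oc(1)$, uniformly in $\lambda$. In the trace terms of $\partial^k\Rc_t$, bound the two factors $\partial^iE_t$ in Frobenius norm, where they are $\Oc(\eps\sqrt r)$, and the other factors in operator norm. Altogether $\|\partial^k\Rc_t\|_p\le cr\eps^2\bar D_t^2$, and so
\begin{equation}\label{eq:rem}
\Big\|\sum_t\partial^k\Rc_t\Big\|_p\le cD^2r^2T/M.
\end{equation}
Lemma \ref{lem:dec}, \eqref{eq:mart} and \eqref{eq:rem} prove \eqref{eq:main}. The martingale has mean zero given the data, so \eqref{eq:rem} also proves \eqref{eq:bias}.

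\emph{Fixed horizon.} In this appendix, Assumption \ref{ass}(ii) was used only through Lemma \ref{lem:ric} and Proposition \ref{prop:stab}. For times up to $T$, their conclusions hold without it if the constants may depend on $T$. Indeed, $\Phi(C)\preceq ACA^\top+Q$ bounds the Riccati iterates and, with Lemma \ref{lem:gauss}(c), gives $\tau_t=\Oc(1)$ by induction. Moreover $|B_t|_\op\le c(1+\tau_t)$, and \eqref{eq:J} gives $(\E_t|J_tV|_r^p)^{1/p}\le c(1+\tau_t)^2|V|_r$ for $\Fc_t$-measurable $V$. H\"older's inequality bounds products of at most $T$ such factors, and the factors $\varrho^{t-s}$ are absorbed in the constant.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
\begin{proof}[Proof of (a)]
Here $C_t=\theta\mathsf W_t$ and $m_t=\sqrt\theta\,\bar\xi_t$. The matrices $M\mathsf W_t$ are standard $d\times d$ Wishart with $M$ degrees of freedom, $\bar\xi_t\sim\Nc(0,I/N)$, and all of these are independent. Let $w$ be a uniformly chosen eigenvalue of $\mathsf W_t$. Then $\E w=1$ and $\E(w-1)^2=(d+1)/M$. By (G2) and (G4), $\E|w-1|^3\le c(d/M)^{3/2}$.

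Put $\eta=|y_t|^2/d\in[1,4]$. By orthogonal invariance,
\[
\E h_t(m_t,C_t)=-\frac d2\,\E\Big[\log(2\pi)+\log(1+\theta w)+\frac{\eta+\theta/N}{1+\theta w}\Big].
\]
Differentiate at $\theta=2$ and subtract the derivative of $h_t(\mu_t,P_t)$. The contribution of time $t$ to $\E\,\partial\Ec$ is
\[
-\frac d2\,\E\Big[\psi(w)-\psi(1)+\frac1{N(1+2w)^2}\Big],\qquad\psi(w):=\frac w{1+2w}-\frac{\eta w}{(1+2w)^2}.
\]
We have $\psi''(1)=-4/27$ for every $\eta$, and $\psi'''$ is bounded on $[0,\infty)$. By Taylor's formula, the contribution is at least
\[
\frac d2\Big(\frac{2(d+1)}{27M}-\frac1{9N}-c\Big(\frac dM\Big)^{3/2}\Big)\ge\frac{d^2}{2M}\Big(\frac1{27}-c\sqrt{\frac dM}\Big).
\]
For $N\ge cd$ this proves the first bound.

For the second bound we use Lemma \ref{lem:dec}. In this model $g_t=y_t/(1+\theta)$, $\Pi_t=I/(1+\theta)$ and $\Delta_t=\theta(\mathsf W_t-I)$. At $\theta=2$, the increment $\partial\Mc_t$ is the sum of a multiple of $y_t^\top\bar\xi_t$ and the independent variable
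\[
-\Tr\big(\mathsf F_t(\mathsf W_t-I)\big),\qquad\mathsf F_t:=\tfrac1{18}I+\tfrac1{54}y_ty_t^\top.
\]
The latter has variance $2|\mathsf F_t|^2/M\ge2d^2/(54^2M)$. Let $x:=d^2T/N$. By orthogonality of martingale increments and \eqref{eq:rem}, $\sqrt x\le c(\|\partial\Ec\|_2+x)$. The first bound gives $x\le c\|\partial\Ec\|_2$. Hence $\sqrt x+x\le c\|\partial\Ec\|_2$.
\end{proof}

\begin{proof}[Proof of (b)]
The representation \eqref{eq:X} holds for every $M\ge1$. At $\theta=2$ we have $B_t=2\widetilde C_t^{-1}$ and $\Phi(C)=4C(I+C)^{-1}+I\preceq5I$. Thus $\E\Tr C_t\le5d$. Since $C_t$ has rank at most $M\le d/20$, Jensen's inequality gives
\[
\E\log\det\widetilde C_t\le M\log(1+5d/M)\le\tfrac d{20}\log101\le0.24\,d.
\]
Consequently $\E\log\det B_t\ge0.45\,d$.

Because $y_t=0$, we have $m_T=\sum_{s=1}^TB_{T,s}\zeta_s$. Conditionally on all the $Z_t$, this vector is centered Gaussian with covariance at least $B_{T,1}B_{T,1}^\top/N$. The arithmetic--geometric mean inequality and Jensen's inequality give
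\[
\E\,m_T^\top\widetilde C_T^{-1}m_T\ge\frac dN\,\E\det\big(B_{T,1}^\top\widetilde C_T^{-1}B_{T,1}\big)^{1/d}\ge10\,e^{0.9(T-1)-0.24}\ge2e^{0.9T},
\]
where we used $N\le2M\le d/10$. Since $e_t=0$ and $P_t\preceq5I$, it follows that $-\E\,\Ec(2)\ge e^{0.9T}-cdT$.

At $\theta=0$ we have $\E\Tr C_t=d$ and $\E|m_t|^2=d/N$, so $\E|\Ec(0)|\le cdT$. The claim follows from $\Ec(2)-\Ec(0)=\int_0^2\partial\Ec\,\mathrm d\theta$.
\end{proof}

\section{Proof of Corollary \ref{cor:learn}}
\begin{proof}
For deterministic data $D$ does not depend on $p$, so we may assume $p>d_\theta$. Morrey's inequality gives
\[
\sup_\Theta|\nabla_\theta\Ec|^p\le c\int_\Theta\big(|\nabla_\theta\Ec|^p+|\nabla_\theta^2\Ec|^p\big)\,\mathrm d\theta.
\]
Take expectations and apply Theorem \ref{thm:main} with $k=1$ and $k=2$. This proves \eqref{eq:unif}.

(a) Since $\LE(\widehat\theta_N)\ge\LE(\widehat\theta)$,
\[
\sigma T|\widehat\theta_N-\widehat\theta|^2\le\Lc(\widehat\theta)-\Lc(\widehat\theta_N)\le\Ec(\widehat\theta_N)-\Ec(\widehat\theta)\le|\widehat\theta_N-\widehat\theta|\sup_\Theta|\nabla_\theta\Ec|.
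\]
Now use \eqref{eq:unif}.

(b) The projected step with the exact gradient is a contraction on $\Theta$ with factor $1-\sigma/\sigma'$ and fixed point $\widehat\theta$. By \eqref{eq:unif}, using $\nabla_\theta\LE$ instead changes each step by at most $\mathsf e/\sigma'$ in $L^p$. Sum the geometric series.

(c) Here $\widehat\theta=2$ and $\partial\Lc(2)=0$, and constants may depend on $d$. The $T$ summands of $\Ec$ are independent, and each is the error of a problem with one observation. Theorem \ref{thm:main} therefore gives $\operatorname{Var}\partial\Ec(2)\le cT/N$. By Theorem \ref{thm:lower}(a) and Chebyshev's inequality, $\partial\LE(2)\ge T/(cN)$ with probability tending to one.

For $\theta\in[1,3]$ we have $|\mathsf W_t(I+\theta\mathsf W_t)^{-1}|_\op\le1$, and hence $|\partial^2h_t(m_t,C_t)|\le c(1+|\bar\xi_t|^2)$. So $\sup_\Theta|\partial^2\LE|\le cT$ with probability tending to one. On the intersection of these two events, $\partial\LE>0$ throughout an interval $[2-c_d/N,2+c_d/N]\subset(1,3)$. This interval therefore contains no maximizer of $\LE$.
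\end{proof}

\end{document}
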